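\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,algorithm}
\usepackage[colorlinks]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cube}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SVP}{\mathsf{GapSVP}}
\newcommand{\LWE}{\mathsf{LWE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dz}[1]{\lvert #1\rvert_{\Z}}

\title{Only Pancakes Survive: Backdoors in Aggregated Gaussian Noise\\ Are Equivalent to Lattice Hardness}
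\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy (DP) depends on the software that samples its noise. Sun and He showed that, under lattice assumptions, a Gaussian sampler can be replaced undetectably by a \emph{Gaussian pancake} sampler whose secret key defeats privacy. In distributed DP, however, the attacker sees only the sum of many noise vectors, and summation tends to erase structure. We ask which undetectable backdoors survive summation, and whether they need lattice assumptions.

We prove that only pancakes survive. In dimension $d$ and at polynomial precision, the sum of $d^{1+\eta}$ draws from any undetectable sampler is statistically indistinguishable from honest noise, even given the key, unless the sampler concentrates near equally spaced parallel hyperplanes. This holds for every $\eta>0$ and fails for $o(d/\log d)$ draws. We deduce that undetectable backdoors surviving any prescribed polynomial number of summands exist \emph{if and only if} the shortest vector problem is hard to approximate within every polynomial factor in the worst case. Finally, we show unconditionally that $\Omega(d/\log d)$ honest clients make the noise of polynomially many backdoored clients as good as honest noise, and that this threshold is sharp.
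\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} limits what a released statistic reveals about one person. Its guarantees are statements about the distribution of the added noise, so they hold only if the deployed sampler produces that distribution.

Sun and He~\cite{SH} showed that inspecting the outputs cannot establish this. Their Gaussian pancake mechanism (GPM) draws noise that lies near a secret family of equally spaced parallel hyperplanes. Under worst-case lattice assumptions, this noise looks Gaussian to every efficient observer~\cite{BRST}. An attacker who knows the hyperplanes can nevertheless tell neighbouring databases apart. Sun and He also consider distributed DP~\cite{DKMMN,KLS}, in which each client adds noise and only the sum is revealed. Their guarantee there counts the honest clients' noise and treats the backdoored noise as post-processing.

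The distributed setting suggests a question about the status of pancakes. For a single release they are one backdoor among many, and a pseudorandom function already suffices to break statistical privacy. But the central limit theorem works against a backdoor that is added to itself many times. Pancakes escape it, because a sum of points near the hyperplanes is again near the hyperplanes. \textbf{Is there any other way to survive aggregation, and can it be done without lattice assumptions?}

We answer both parts in the negative. We allow an arbitrary stateless sampler, which need not be efficient, and an unbounded attacker who needs only a non-negligible advantage. Even then, a backdoor that survives slightly more than $d$ summands must be a pancake. Moreover, an algorithm for approximating shortest lattice vectors would expose every backdoor that survives sufficiently many summands. Thus the hardness of lattice problems, which is a sufficient condition in~\cite{SH}, is necessary and sufficient once noise is aggregated.

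Our contributions are the following. In this summary the precision is polynomial, $T$ is the number of backdoored clients, and $\eta>0$ is any constant.
\begin{itemize}
\item We prove that an undetectable backdoor surviving $T\ge d^{1+\eta}$ summands is a pancake whose thickness, relative to its spacing, is at most about $\sqrt{d/T}$. The exponent $1$ is optimal. \textbf{(Section~\ref{sec:structure})}
\item We prove that surviving backdoors exist for all polynomial $T$ exactly when $\SVP$ is hard for all polynomial factors. Hardness for the factor $\sqrt T/d^{1+\eta}$ is necessary, and quantum hardness for the factor $d^{1+\eta}\sqrt T$ is sufficient. The necessity is the new direction. \textbf{(Sections~\ref{sec:detect} and~\ref{sec:attack})}
\item We show that $H=\Omega(d/\log d)$ honest clients restore the privacy of all $T+H$ noise contributions, whereas the analysis in~\cite{SH} credits only $H$ of them. This fails for $H=o(d/\log d)$. \textbf{(Section~\ref{sec:mit})}
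\end{itemize}

\section{Preliminaries}

\subsection{Assumptions and Notations}

The dimension $d$ is also the security parameter. It tends to infinity along some infinite set, and all asymptotic statements refer to that set. Numbers of clients are polynomially bounded. The noise scale is an integer $s$ with $\ln d\le s\le 2^{d^{O(1)}}$. By \emph{polynomial precision} we mean $s\le d^{O(1)}$. Table~\ref{tab:notation} lists the remaining notation.

\begin{table}[t]
\centering
\caption{Notations}\label{tab:notation}
\begin{tabularx}{\linewidth}{lX}
\toprule
Notation & Definition\\
\midrule
$N$ & $d\ln(sd)$, the bit length of a noise vector up to a constant and a $d\ln d$ term\\
$B$ & $2s\lceil\sqrt d\rceil$, so that $2s\sqrt d\le B\le 3s\sqrt d$\\
$\norm{\cdot}$, $\norm{\cdot}_1$, $\dz{x}$ & the $\ell^2$ norm, the $\ell^1$ norm, and the distance from $x\in\R$ to $\Z$\\
$\hat f(\theta)$ & $\sum_{x\in\Z^d}f(x)e^{2\pi i\ip{\theta}{x}}$, for $\theta\in\Cube:=[-\frac12,\frac12]^d$\\
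$Q^{*m}$ & the law of the sum of $m$ independent draws from $Q$\\
$\bar r$, $\bar Q$ & $\bar r=r$ if $\norm r\le B$ and $\bar r=0$ otherwise; $\bar Q$ is the law of $\bar r$ for $r\sim Q$\\
$\TV$, $\Ent$, $I$ & total variation distance, entropy, and mutual information (in nats)\\
\bottomrule
\end{tabularx}
\end{table}

For independent $r,r'\sim Q$ we have $1-|\hat Q(\theta)|^2=\E[1-\cos(2\pi\ip{\theta}{r-r'})]$. Therefore
\begin{equation}\label{eq:cos}
8\,\E\dz{\ip{\theta}{r-r'}}^2\;\le\;1-|\hat Q(\theta)|^2\;\le\;2\pi^2\,\E\dz{\ip{\theta}{r-r'}}^2 .
\end{equation}

\subsection{Privacy Notions}

\begin{Def}[differential privacy~\cite{DMNS,DKMMN}]
A mechanism $\M$ is $(\varepsilon,\delta)$-DP if $\Pr[\M(D)\in S]\le e^{\varepsilon}\Pr[\M(D')\in S]+\delta$ for all neighbouring databases $D,D'$ and all events $S$.
\end{Def}

A mechanism that is within total variation distance $\zeta$ of such an $\M$ on every database is $(\varepsilon,\delta+(1+e^\varepsilon)\zeta)$-DP.

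\subsection{Discrete Gaussian Distribution}

Secure aggregation operates on integers, so the honest noise is the discrete Gaussian $G$ on $\Z^d$, with $G(x)\propto e^{-\norm x^2/2s^2}$. We use the following standard facts~\cite{CKS,KLS}.

\begin{Lem}\label{lem:gauss}
Let $r\sim G$ and $v\in\R^d$.
\begin{enumerate}[label=(\roman*)]
\item $\E e^{\ip vr}\le e^{s^2\norm v^2/2}$. Consequently $\Pr[\norm r>B]\le e^{-d/2}$ and $\E\ip vr^{2j}\le 2\,j!\,(2s^2\norm v^2)^j$. For an independent copy $r'$, $\E\ip{v}{r-r'}^4\le64s^4\norm v^4$.
\item $\E r=0$, $\E rr^\top=(1+o(1))s^2I_d$, and $\hat G(\theta)=e^{-2\pi^2s^2\norm\theta^2}\pm\negl(d)$ uniformly on $\Cube$.
\item If $s\ge p\ln d$, then $r\bmod p$ is negligibly close to uniform on $\Z_p^d$. For polynomially bounded $H\ge1$, $G^{*H}$ is negligibly close to the discrete Gaussian of scale $s\sqrt H$.
\end{enumerate}
\end{Lem}

Parts (ii) and (iii) follow from Poisson summation. For (iii) one uses $\sum_{z\in\Z}e^{-(z-c)^2/2\sigma^2}=\sqrt{2\pi}\sigma(1+O(e^{-2\pi^2\sigma^2}))$, which holds for all $c\in\R$ and $\sigma\ge1$.

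\subsection{Lattice Problems}

An instance of $\SVP_\gamma$ is a rational basis of a lattice $\Lambda$ of rank $n$, together with a number $\ell$. The task is to distinguish $\lambda_1(\Lambda)\le\ell$ from $\lambda_1(\Lambda)>\gamma\ell$, where $\lambda_1$ is the length of a shortest nonzero vector.

The problem $\LWE_{n,p,\alpha}$ is to distinguish polynomially many uniform elements of $\Z_p^{n+1}$ from samples $(a,\ip at+e\bmod p)$. The secret $t\in\Z_p^n$ is uniform and common to all samples. Each $a$ is uniform, and each $e$ is a draw from $\mathcal N(0,\alpha^2p^2/2\pi)$ rounded to the nearest integer.

\begin{Thm}\label{thm:lwe}
Let $\alpha=\alpha(n)$ be an inverse polynomial.
\begin{enumerate}[label=(\roman*)]
\item \textup{\cite{Regev}} For polynomially bounded primes $p>2\sqrt n/\alpha$, there is a quantum polynomial-time reduction from $\SVP_{\tilde O(n/\alpha)}$ in rank $n$ to solving $\LWE_{n,p,\alpha}$ with inverse-polynomial advantage.
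\item \textup{\cite{Peikert,BLPRS}} For some polynomially bounded $p\ge1/\alpha$, there is a classical randomized polynomial-time reduction from $\SVP$ with some polynomial factor to solving $\LWE_{n,p,\alpha}$ with inverse-polynomial advantage, where $n$ is polynomial in the rank.
\end{enumerate}
\end{Thm}

\section{Problem Setup}

\begin{Def}[library and aggregated mechanism]
A \emph{library} consists of a distribution over keys $k$ and, for each key, a distribution $P_k$ on $\Z^d$. It is \emph{efficient} if both can be sampled in polynomial time. For a query $q$ with values in $\Z^d$, the \emph{$T$-fold aggregated mechanism} outputs
\[
y=q(D)+r_1+\dots+r_T,\qquad r_1,\dots,r_T\sim P_k\text{ independently}.
\]
The \emph{honest mechanism} uses $G$ in place of $P_k$.
\end{Def}

\subsection{Threat Model}

We use the supply-chain model of~\cite[Section~3 and Appendix~C]{SH}. A planter samples $k$ once, ships $P_k$ to the clients, and gives $k$ to the attacker. The library has no access to the data and keeps no state between calls. Each client calls it once, and secure aggregation reveals only $y$. Any reduction of $y$ modulo an integer is post-processing, and we omit it.

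\subsection{Undetectability and Survival}

\begin{Def}[undetectability]
A library is \emph{undetectable} if polynomial-size circuits, which are not given $k$, have negligible advantage in distinguishing polynomially many draws from $P_k$ from equally many draws from $G$. A draw too long for the circuit's input is presented as a special symbol.
\end{Def}

\begin{Def}[survival]
The \emph{residual} of a library is $\Res_T:=\E_k\,\TV(P_k^{*T},G^{*T})$. The library \emph{survives $T$-fold aggregation} if $\Res_T$ is not negligible.
\end{Def}

Survival is a minimal requirement for a backdoor. If the residual is negligible, then the attacker's view $(k,y)$ is statistically the same as with honest noise. For all but a negligible fraction of keys, each $(\varepsilon,\delta)$-DP guarantee of the honest mechanism with $\varepsilon=O(\log d)$ then holds with a negligible increase in $\delta$.

Our main result is the following equivalence.

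\begin{Thm}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every constant $c$, $\SVP_{n^c}$ has no polynomial-size circuits.
\item For every polynomial $T$, there are a polynomially bounded scale $s$, an infinite set of dimensions, and an efficient undetectable library with the following property. Whenever $q(D_1)-q(D_0)$ has an entry $\pm1$, a polynomial-time attacker holding $k$ tells $D_0$ from $D_1$ with probability $1-o(1)$, given one output of the $T$-fold aggregated mechanism.
\item For every polynomial $T$, there are a polynomially bounded scale $s$, an infinite set of dimensions, and an undetectable library, not necessarily efficient, that survives $T$-fold aggregation.
\end{enumerate}
\end{Thm}

\section{Analysis of the Backdoors That Survive}\label{sec:structure}

We first isolate the geometric property of the noise in GPM.

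\begin{Def}[pancake]\label{def:pancake}
A distribution $P$ on $\Z^d$ is a \emph{$\beta$-pancake} if there is $\theta\in\Cube$ with $\norm\theta\ge1/(20s)$ such that independent draws $r,r'\sim P$ satisfy $\E\dz{\ip{\theta}{r-r'}}^2\le\beta^2$.
\end{Def}

Such a distribution lies near parallel hyperplanes with normal $\theta$ and spacing $1/\norm\theta\le20s$. Its root-mean-square distance from them is at most $\beta$ times the spacing. By Lemma~\ref{lem:gauss}(ii),
\begin{equation}\label{eq:Ggap}
1-|\hat G(\theta)|^2\ge1-e^{-\pi^2/100}-\negl(d)>0.09\qquad\text{for }\theta\in\Cube,\ \norm\theta\ge1/(20s).
\end{equation}
So by~\eqref{eq:cos}, the honest noise is not a $\frac1{20}$-pancake.

\subsection{Many Clients}

\begin{Thm}[only pancakes survive]\label{thm:structure}
Fix $\eta>0$ and suppose that $\beta:=d^{\eta}\sqrt{N/T}\le1$. Every undetectable library satisfies
\[
\Res_T\le\Pr_k[P_k\text{ is a $\beta$-pancake}]+\negl(d).
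\]
\end{Thm}

Theorem~\ref{thm:structure} uses no hardness assumption. It is a local limit theorem with negligible error and, at polynomial precision, a nearly linear number of summands. Fourier inversion does not give it directly, because passing from $\ell^2$ to $\ell^1$ loses a factor exponential in $d$, while undetectability supplies only negligible errors. We avoid this loss by transforming the \emph{square root} of the law of the sum.

\begin{Lem}\label{lem:entropy}
Let $Q$ be a finitely supported distribution on $\Z^d$, $f=Q^{*m}$, and $\psi=\sqrt f$. Then
\[
\int_\Cube|\hat\psi(\theta)|^2\,\bigl(1-|\hat Q(\theta)|^2\bigr)\,d\theta\le\frac{\Ent(f)}m .
\]
\end{Lem}

\begin{proof}
Let $S=r_1+\dots+r_m$ and $f'=Q^{*(m-1)}$. Since the $r_i$ are independent, $m\,I(r_1;S)\le I(r_1,\dots,r_m;S)=\Ent(f)$. Relative entropy dominates the squared $\ell^2$ distance between square roots, so for $r\sim Q$,
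\[
I(r_1;S)=\E\,\mathrm{KL}\bigl(f'(\cdot-r)\,\|\,f\bigr)\ge\E\norm{\sqrt{f'}-\psi(\cdot+r)}^2\ge1-\norm{\E\psi(\cdot+r)}^2 .
\]
The last step holds because the mean of a random vector minimizes its mean squared distance, and $\norm\psi=1$. By Parseval's identity, the right-hand side equals the integral.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:structure}]
For almost every key, undetectability forces the moments of $\bar P_k$ to match those of $\bar G$ up to any constant order $K$. If $P_k$ is not a $\beta$-pancake, then $1-|\hat P_k(\theta)|^2$ is at least of order $\beta^2$ away from the origin. Lemma~\ref{lem:entropy} then says that the square root of a sum of $\Omega(T/K)$ draws is concentrated on low frequencies. Its low-frequency part, squared, approximates the law of that sum. This approximation can be differentiated with respect to translation, and its derivative along a typical noise vector has $\ell^1$ norm $O(d^{-\eta})$.

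The convolution of $K$ such functions has $K$-th derivative $O(d^{-\eta K})$. By Taylor's theorem and the matching moments, replacing one library draw with an honest draw changes the law of the sum by $O(d^{-\eta K})+\negl(d)$. We make $T$ replacements and take $K$ arbitrarily large.
\end{proof}

The full proof is in Appendix~\ref{app:structure}.

\subsection{Few Clients}

Slightly below $d$ summands, neither pancakes nor lattices are needed. We allow additional honest clients in the next statement, for use in Section~\ref{sec:mit}.

\begin{Prop}\label{prop:few}
Let $T=o(d/\ln d)$. There is an undetectable library with the following property. Let $y=q(D)+X+W$, where $X\sim P_k^{*T}$ and $W\sim G^{*H}$ are independent and $H\ge0$. For all but $o(d)$ indices $j$, an unbounded attacker who knows $k$, $y$, and the other entries of $q(D)$ can output a value whose law is within total variation distance $o(1)$ of the law of $q(D)_j+W_j$.

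If one-way functions exist, the library can be taken to be efficient. Unconditionally, it can be taken to be an inefficient library that is a $\frac1{20}$-pancake with only negligible probability.
\end{Prop}

For $H=0$ the attacker recovers $q(D)_j$ exactly, with probability $1-o(1)$. With honest noise this has probability $O(1/s)$, so $\Res_T=1-o(1)$. At polynomial precision, the threshold in Theorem~\ref{thm:structure} is therefore $T=d^{1\pm o(1)}$. Proposition~\ref{prop:few} is proved in Appendix~\ref{app:few}.

\section{Detection with a Lattice Oracle}\label{sec:detect}

Next we show that one call to a $\SVP$ solver detects any sufficiently thin pancake. Definition~\ref{def:pancake} does not provide a modulus, a distribution for $\theta$, or an error law, so the test must work without them. Let $n=\lceil CN\rceil$ for a sufficiently large absolute constant $C$.

\begin{algorithm}[htbp]
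\caption{Pancake detector with approximation factor $\gamma\ge1$}\label{alg:detect}
\begin{enumerate}
\item Draw $r_1,r_1',\dots,r_n,r_n'$. Reject if any draw has norm greater than $B$. Let $A\in\Z^{n\times d}$ have rows $r_i-r_i'$.
\item Reject unless $A^\top A-64B^2I_d$ is positive semidefinite and the rows of $A$ generate $\Z^d$.
\item Let $\Lambda$ be the projection of $\Z^n$ onto the orthogonal complement of the columns of $A$.
\item Run the $\SVP_\gamma$ solver on $\Lambda$ with $\ell=1/(2\gamma)$. Reject if it reports $\lambda_1(\Lambda)\le\ell$, and accept otherwise.
\end{enumerate}
\end{algorithm}

The lattice $\Lambda$ is generated by the columns of the rational matrix $I_n-A(A^\top A)^{-1}A^\top$. Steps 1--3 take polynomial time using rational linear algebra and the Hermite normal form.

\begin{Lem}\label{lem:detect}
Algorithm~\ref{alg:detect} rejects $G$ with negligible probability. If $\beta\le1/(4\gamma\sqrt n)$, it rejects every $\beta$-pancake with probability at least $3/4$.
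\end{Lem}

\begin{proof}[Proof sketch]
For a pancake, $A\theta$ is close to an integer vector $z$. Step 2 ensures that $z$ lies outside the column span, so its projection is short and nonzero. For honest noise, a net argument shows that $A\theta$ is far from $\Z^n$ unless $\theta$ is very close to $\Z^d$, in which case the nearby integer vector projects to zero.
\end{proof}

The full proof is in Appendix~\ref{app:detect}.

\begin{Thm}[lattice hardness is necessary]\label{thm:necessary}
Fix $\eta>0$ and let $1\le\gamma\le\sqrt T/(d^\eta N)$. If $\SVP_\gamma$ in rank at most $CN$ has polynomial-size circuits, then no undetectable library survives $T$-fold aggregation.
\end{Thm}

\begin{proof}
Put $\beta=d^{\eta/2}\sqrt{N/T}$. Then $4\gamma\beta\sqrt n=O(d^{-\eta/2})\le1$. Algorithm~\ref{alg:detect} is now a polynomial-size circuit, and by Lemma~\ref{lem:detect} its advantage is at least $\frac34\Pr_k[P_k\text{ is a $\beta$-pancake}]-\negl(d)$. For an undetectable library this probability is therefore negligible. Theorem~\ref{thm:structure}, applied with $\eta/2$, shows that $\Res_T$ is negligible.
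\end{proof}

\section{Distinguishing Attacks}\label{sec:attack}

For the converse we use a discrete version of GPM. The construction combines Regev's samples~\cite{Regev} with the rounding attack of~\cite{SH}, and we claim no novelty for it.

\begin{Prop}\label{prop:lwe}
Suppose that $\LWE_{d-1,p,\alpha}$ is hard for polynomial-size circuits, where $p$ is polynomially bounded, and let $s=\lceil p\ln d\rceil$. There is an efficient undetectable library with the following property. If $v=q(D_1)-q(D_0)$ has an entry coprime to $p$, a polynomial-time key holder identifies the database from one $T$-fold aggregate with error probability at most $4\alpha\sqrt T+1/p+1/d$.
\end{Prop}

\begin{proof}
The key is an LWE secret $t$ and a uniform position $j^*\in[d]$. To draw noise, form an LWE sample $(a,b)$ and insert $b$ into $a$ at position $j^*$, obtaining $u\in\Z_p^d$. Output $r\sim G$ conditioned on $r\equiv u\pmod p$. This can be sampled coordinate by coordinate with negligible error while keeping the congruence exact. A uniform $u$ would give a draw negligibly close to $G$ by Lemma~\ref{lem:gauss}(iii), so the library is undetectable.

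Let $w$ be $-t$ with a $1$ inserted at position $j^*$. Then $\ip wr\equiv e\pmod p$, where $e$ is the LWE error. The attacker outputs the $i\in\{0,1\}$ that minimizes $\dz{\ip{w}{y-q(D_i)}/p}$. Let $Z$ be the sum of the $T$ errors. The attacker can err only if $\dz{\ip wv/p}\le2|Z|/p$.

Fix an index $j$ with $v_j$ coprime to $p$. Conditioned on $j^*\ne j$, the residue $\ip wv$ is uniform and independent of $Z$, so the error probability is at most $(4\E|Z|+1)/p$. Rounding at most doubles absolute values, so $\E e^2\le\alpha^2p^2$. Since the errors are independent and centred, $\E|Z|\le\alpha p\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a) implies (b).} Choose an inverse polynomial $\alpha$ with $\alpha\sqrt T\to0$, and choose $p$ as in Theorem~\ref{thm:lwe}(ii). For every $j$ there are infinitely many $d$ at which all circuits of size $d^j$ have advantage at most $d^{-j}$ against $\LWE_{d-1,p,\alpha}$. Otherwise the reduction, with its coins fixed after amplification, would contradict (a). Pick such a dimension $d_j$ for each $j$, with $d_1<d_2<\cdots$. LWE is hard along this set, and Proposition~\ref{prop:lwe} applies.

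\emph{(b) implies (c).} Let $q(D_1)-q(D_0)$ be a standard basis vector. The two honest output laws are then at distance $O(1/s)=o(1)$, so the attack gives $\Res_T\ge\frac12-o(1)$.

\emph{(c) implies (a).} Suppose that $\SVP_{n^c}$ has polynomial-size circuits for some positive integer $c$. Let $T=d^{2c+5}$. For any polynomially bounded $s$ we have $N=O(d\ln d)$, so $\lceil CN\rceil^c\le\sqrt T/(dN)$ for large $d$. Theorem~\ref{thm:necessary} with $\eta=1$ refutes (c).
\end{proof}

The two directions agree on how the approximation factor depends on $T$. At polynomial precision, Theorem~\ref{thm:necessary} makes hardness for the factor $\sqrt T/d^{1+\eta}$ necessary. Theorem~\ref{thm:lwe}(i) and Proposition~\ref{prop:lwe}, with $\alpha=d^{-\eta/2}/\sqrt T$, make hardness against quantum circuits for the factor $d^{1+\eta}\sqrt T$ sufficient.

The rounding attack is also not specific to this construction.

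\begin{Prop}\label{prop:round}
For every $\beta$-pancake $P$ there is $v\in\Z^d$ with $\norm v\le5s+\sqrt d$ such that the following holds for every $T'$. If $q(D_1)-q(D_0)=v$, then rounding one linear form identifies the database from a $T'$-fold aggregate with error probability at most $64T'\beta^2$.
\end{Prop}

\begin{proof}
Let $\theta$ be as in Definition~\ref{def:pancake}. We first find $v$ with $\dz{\ip\theta v}\ge\frac14$. If some $|\theta_j|\ge\frac14$, take the $j$-th basis vector. Otherwise, walk monotonically in unit steps from $0$ to the point with coordinates $\operatorname{sign}(\theta_j)\lceil|\theta_j|/(4\norm\theta^2)\rceil$. That point has norm at most $5s+\sqrt d$ and inner product at least $\frac14$ with $\theta$. Each step adds less than $\frac14$, so some point $v$ on the walk has $\ip\theta v\in[\frac14,\frac12]$.

Fix a suitable $r'$ in Definition~\ref{def:pancake} and centre the error. This gives $c\in\R$ such that $\ip\theta r\equiv c+e\pmod 1$ with $\E e=0$ and $\E e^2\le\beta^2$. Output the $i$ minimizing $\dz{\ip{\theta}{y-q(D_i)}-T'c}$. An error requires the sum of $T'$ independent copies of $e$ to have absolute value at least $\frac18$. Chebyshev's inequality completes the proof.
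\end{proof}

By Theorem~\ref{thm:structure}, any non-negligible statistical trace left after $T$ summands thus implies, for a non-negligible fraction of keys, a near-certain rounding attack on $o(T/(d^{2\eta}N))$ summands. Here $\theta$, $c$ and $v$ depend on the key, and we assert only their existence.

\section{Mitigation by an Honest Minority}\label{sec:mit}

If lattice problems are hard, aggregation alone is not a defence. However, enough honest clients remove the backdoor from everyone else's noise, even when they are a vanishing fraction of all clients.

\begin{Thm}\label{thm:honest}
If $H=\Omega(d/\ln d)$, then for every undetectable library and every polynomially bounded $T$,
\[
\E_k\,\TV\bigl(P_k^{*T}*G^{*H},\;G^{*(T+H)}\bigr)=\negl(d).
\]
If $H=o(d/\ln d)$, then this quantity is $1-o(1)$ for some $T\le d$ and some undetectable library.
\end{Thm}

\begin{proof}
By undetectability and Lemma~\ref{lem:gauss}, we may truncate the $T$ draws on each side at negligible cost. We may also replace $G^{*H}$ by the discrete Gaussian $V$ of scale $s\sqrt H$. Let $\xi=\bar P_k-\bar G$. Replacing one draw at a time bounds the remaining distance by $T\norm{\xi*V}_1$.

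Put $\kappa(r,r')=\exp(\ip r{r'}/Hs^2)$. Completing the square gives
\[
V(x-r)V(x-r')/V(x)=\kappa(r,r')\,V(x-r-r')\qquad\text{for }x,r,r'\in\Z^d.
\]
By Cauchy--Schwarz,
\[
\norm{\xi*V}_1^2\le\sum_x\frac{(\xi*V)(x)^2}{V(x)}=\sum_{r,r'}\xi(r)\xi(r')\kappa(r,r').
\]
The average of the right-hand side over $k$ is $\E\kappa(\bar r,\bar r')-2\E\kappa(\bar r,\bar g')+\E\kappa(\bar g,\bar g')$, where $r,r'$ are library draws and $g,g'$ are honest draws. On truncated vectors, $\kappa$ is efficiently approximable and at most $e^{9d/H}=d^{O(1)}$. By undetectability the three expectations differ negligibly, which proves the first claim.

For the second claim, take $T=\lceil\sqrt{(H+1)d/\ln d}\,\rceil$, so that $H+1=o(T)$ and $T=o(d/\ln d)$. With probability $1-o(1)$, the attacker of Proposition~\ref{prop:few} estimates $q(D)_j$ within $s(T(H+1))^{1/4}$. With honest noise, the $j$-th noise coordinate is independent of the key and the other coordinates, and is negligibly close to a discrete Gaussian of scale at least $s\sqrt T$. The same accuracy then has probability $o(1)$.
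\end{proof}

\section{Related Work}

Hidden hyperplanes, and their stability under addition, underlie the cryptosystems of Ajtai and Dwork~\cite{AD} and Regev~\cite{Regev}. Bruna et al.~\cite{BRST} and Gupte et al.~\cite{GVV} derived the hardness of detecting Gaussian pancakes from lattice problems, and Bogdanov et al.~\cite{BCHR} built encryption from sums of pancake samples. Goldwasser et al.~\cite{GKVZ} used such distributions to backdoor learned models, and Bogdanov, Rosen and Vafa~\cite{BRV} recently obtained statistically undetectable backdoors in Gaussian weight matrices. Sun and He~\cite{SH} brought pancakes to DP. These works construct particular distributions, whereas we characterize all that survive summation. Fu and Wang~\cite{FW} attack a specific sampling defect in multi-party DP. Subversion of randomized algorithms, and defences that redesign how randomness is used, are studied in~\cite{BPR,RTYZ}. Our results concern the unmodified aggregation protocol.

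Song, Zadik and Bruna~\cite{SZB} use lattice reduction to solve continuous LWE with exponentially small noise. Our detector follows that idea, and its lattice is dual to the orthogonal lattice of Nguyen and Stern~\cite{NS}. The closest converse results we know concern homomorphic encryption, which yields collision-resistant hashing~\cite{IKO} and hardness in statistical zero knowledge~\cite{BL}. Those arguments use plaintexts and correct decryption. A surviving library offers neither, only a small statistical bias in random sums.

The link between slow entropy growth and near-invariance of a random walk goes back to Kaimanovich and Vershik~\cite{KV}. Lemma~\ref{lem:entropy} is a Fourier form of quantitative versions such as that of Benjamini et al.~\cite{BDKY}, and we use it as a comparison of Dirichlet forms in the sense of~\cite{DSC}. Hosseini, Lovett and Yaroslavtsev~\cite{HLY} extract linear structure from many-party sums to obtain linear sketches. High-dimensional local limit theorems by Fourier inversion appear in~\cite{KLP,HR}. Replacing summands one at a time is Lindeberg's method, and the kernel identity in Theorem~\ref{thm:honest} is the usual second-moment computation for Gaussian mixtures~\cite{IS}.

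\section{Conclusion}

Once noise is aggregated over slightly more than $d$ clients, every undetectable backdoor that leaves a statistical trace is a pancake. Backdoors that withstand every polynomial number of clients exist exactly when lattice problems are hard for every polynomial factor, and $\Theta(d/\log d)$ honest clients are necessary and sufficient to erase all of them.

These results are asymptotic and assume independent draws from a stateless library. Three questions remain. For $d^{1+\eta}\le T\le d^2$ we obtain the pancake structure but no consequence for $\SVP$. The necessary and sufficient approximation factors differ by about $d^2$. Finally, the attacker in Proposition~\ref{prop:few} is unbounded, so fewer honest clients might suffice against efficient key holders.

\begin{thebibliography}{99}\small
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' TCC, 2006.
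\bibitem{SH} H.~Sun and X.~He, ``GPM: The Gaussian pancake mechanism for planting undetectable backdoors in differential privacy,'' arXiv:2509.23834, 2025.
\bibitem{BRST} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang, ``Continuous LWE,'' STOC, 2021.
\bibitem{DKMMN} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor, ``Our data, ourselves: Privacy via distributed noise generation,'' EUROCRYPT, 2006.
\bibitem{KLS} P.~Kairouz, Z.~Liu, and T.~Steinke, ``The distributed discrete Gaussian mechanism for federated learning with secure aggregation,'' ICML, 2021.
\bibitem{CKS} C.~Canonne, G.~Kamath, and T.~Steinke, ``The discrete Gaussian for differential privacy,'' NeurIPS, 2020.
\bibitem{Regev} O.~Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' J.~ACM, 2009.
\bibitem{Peikert} C.~Peikert, ``Public-key cryptosystems from the worst-case shortest vector problem,'' STOC, 2009.
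\bibitem{BLPRS} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e, ``Classical hardness of learning with errors,'' STOC, 2013.
\bibitem{AD} M.~Ajtai and C.~Dwork, ``A public-key cryptosystem with worst-case/average-case equivalence,'' STOC, 1997.
\bibitem{GVV} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan, ``Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures,'' FOCS, 2022.
\bibitem{BCHR} A.~Bogdanov, M.~Cueto Noval, C.~Hoffmann, and A.~Rosen, ``Public-key encryption from homogeneous CLWE,'' TCC, 2022.
\bibitem{GKVZ} S.~Goldwasser, M.~P.~Kim, V.~Vaikuntanathan, and O.~Zamir, ``Planting undetectable backdoors in machine learning models,'' FOCS, 2022.
\bibitem{BRV} A.~Bogdanov, A.~Rosen, and N.~Vafa, ``Statistically undetectable backdoors in deep neural networks,'' arXiv:2607.09532, 2026.
\bibitem{FW} Y.~Fu and T.~Wang, ``Revisiting continuous noise sampling for multi-party differential privacy,'' arXiv:2608.27766, 2026.
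\bibitem{BPR} M.~Bellare, K.~Paterson, and P.~Rogaway, ``Security of symmetric encryption against mass surveillance,'' CRYPTO, 2014.
\bibitem{RTYZ} A.~Russell, Q.~Tang, M.~Yung, and H.-S.~Zhou, ``Generic semantic security against a kleptographic adversary,'' CCS, 2017.
\bibitem{SZB} M.~J.~Song, I.~Zadik, and J.~Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' NeurIPS, 2021.
\bibitem{NS} P.~Nguyen and J.~Stern, ``Merkle--Hellman revisited: A cryptanalysis of the Qu--Vanstone cryptosystem based on group factorizations,'' CRYPTO, 1997.
\bibitem{IKO} Y.~Ishai, E.~Kushilevitz, and R.~Ostrovsky, ``Sufficient conditions for collision-resistant hashing,'' TCC, 2005.
\bibitem{BL} A.~Bogdanov and C.~H.~Lee, ``Limits of provable security for homomorphic encryption,'' CRYPTO, 2013.
\bibitem{KV} V.~Kaimanovich and A.~Vershik, ``Random walks on discrete groups: Boundary and entropy,'' Ann.\ Probab., 1983.
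\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin, ``Disorder, entropy and harmonic functions,'' Ann.\ Probab., 2015.
\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste, ``Comparison techniques for random walk on finite groups,'' Ann.\ Probab., 1993.
\bibitem{HLY} K.~Hosseini, S.~Lovett, and G.~Yaroslavtsev, ``Optimality of linear sketching under modular updates,'' CCC, 2019.
\bibitem{KLP} G.~Kuperberg, S.~Lovett, and R.~Peled, ``Probabilistic existence of regular combinatorial structures,'' Geom.\ Funct.\ Anal., 2017.
\bibitem{HR} R.~Hoberg and T.~Rothvoss, ``A Fourier-analytic approach for the discrepancy of random set systems,'' SODA, 2019.
\bibitem{IS} Y.~Ingster and I.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\end{thebibliography}

\appendix

\section{Further Details on the Structure Theorem}\label{app:structure}

Fix an undetectable library and an even constant $K\ge4$. We write $C_K$ for constants that depend only on $K$.

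\subsection{Consequences of Undetectability}

\begin{Lem}\label{lem:regular}
There is a negligible $\nu$ such that, with probability at least $1-\nu$ over $k$,
\[
P_k(\norm r>B)\le\nu\qquad\text{and}\qquad
\sum_{j=1}^K\;\sum_{i_1,\dots,i_j\in[d]}s^{-j}\,\bigl|\E_{\bar P_k}[r_{i_1}\cdots r_{i_j}]-\E_{\bar G}[r_{i_1}\cdots r_{i_j}]\bigr|\le\nu .
\]
Here the subscripts denote coordinates. We call such keys \emph{regular}.
\end{Lem}

\begin{proof}
Testing the norm of one draw shows that $\E_kP_k(\norm r>B)$ is negligible. Next let $\phi(r)=\bar r_{i_1}\cdots\bar r_{i_j}/B^j\in[-1,1]$ and $\mu=\E_G\phi$. For two library draws $r,r'$ under the same random key,
\[
\E_k(\E_{P_k}\phi-\mu)^2=\bigl(\E[\phi(r)\phi(r')]-\mu^2\bigr)-2\mu\bigl(\E\phi(r)-\mu\bigr).
\]
Each bracket compares a bounded, efficiently computable statistic on library draws and on honest draws, so each is negligible. The bound is uniform over monomials, because the worst monomial for each $d$ can be wired into the circuit. There are polynomially many monomials, and $(B/s)^j\le(3\sqrt d)^K$. By Cauchy--Schwarz, the double sum has negligible expectation. Markov's inequality completes the proof.
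\end{proof}

\begin{Lem}\label{lem:gap}
Let $d^{-O(1)}\le\beta\le1$. Suppose that $k$ is regular and $P_k$ is not a $\beta$-pancake. For large $d$, both $Q=\bar P_k$ and $Q=\bar G$ satisfy
\begin{equation}\label{eq:gap}
1-|\hat Q(\theta)|^2\ge\frac{\beta^2}{20}\min\{1,s^2\norm\theta^2\}\qquad\text{for all }\theta\in\Cube .
\end{equation}
\end{Lem}

\begin{proof}
Let $t=s\norm\theta$. If $t\ge1/20$, then $1-|\hat P_k(\theta)|^2\ge8\beta^2$ by~\eqref{eq:cos}, and $1-|\hat G(\theta)|^2>0.09$ by~\eqref{eq:Ggap}. Truncation changes these quantities negligibly.

If $t<1/20$, let $X=\ip{\theta}{r-r'}$ for independent $r,r'\sim Q$. Apply regularity and Lemma~\ref{lem:gauss} in the unit direction of $\theta$. This gives $\E X^2=(2+o(1))t^2$ and $\E X^4\le65t^4$, uniformly in $\theta$. Since $1-\cos x\ge x^2/2-x^4/24$,
\[
1-|\hat Q(\theta)|^2\ge2\pi^2\E X^2-\tfrac23\pi^4\E X^4\ge(39-4300t^2)\,t^2\ge t^2.\qedhere
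\]
\end{proof}

\subsection{Replacing One Draw}

\begin{Lem}\label{lem:swap}
Let $k$ be regular and put $\xi=\bar P_k-\bar G$. Let $Q$ be a distribution on the integer vectors of norm at most $B$ that satisfies~\eqref{eq:gap}. If
\[
\tau:=\frac{20\,d\ln(2mB+1)}{\beta^2m}\le1,
\]
then $\norm{\xi*Q^{*2Km}}_1\le C_K(\tau^{K/2}+\nu)$.
\end{Lem}

\begin{proof}
\emph{Step 1: a low-frequency approximation.} Let $f=Q^{*m}$ and $\psi=\sqrt f$. Since $f$ is supported in $[-mB,mB]^d$, we have $\Ent(f)\le d\ln(2mB+1)$. Lemma~\ref{lem:entropy} and~\eqref{eq:gap} give
\begin{equation}\label{eq:lowfreq}
\int_\Cube|\hat\psi(\theta)|^2\min\{1,s^2\norm\theta^2\}\,d\theta\le\tau .
\end{equation}
For $c\in\R^d$ and $x\in\Z^d$, define
\[
h_c(x)=\int_{\norm\theta\le1/s}\hat\psi(\theta)e^{-2\pi i\ip{\theta}{x-c}}\,d\theta,\qquad u_c(x)=h_c(x)^2,\qquad
J=s^2\int_{\norm\theta\le1/s}|\hat\psi(\theta)|^2\,\theta\theta^\top d\theta .
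\]
The function $h_c$ is real, and Parseval's identity gives $\norm{u_c}_1=\norm{h_c}^2\le1$. The matrix $J$ is positive semidefinite. By~\eqref{eq:lowfreq}, $\operatorname{tr}J\le\tau$ and $\norm{\psi-h_0}^2\le\tau$. Hence
\begin{equation}\label{eq:approx}
\norm{f-u_0}_1\le\norm{\psi-h_0}\,\norm{\psi+h_0}\le2\sqrt\tau .
\end{equation}

\emph{Step 2: derivatives.} The map $c\mapsto h_c$ is smooth into $\ell^2(\Z^d)$, because its frequencies are bounded. Thus $c\mapsto u_c$ is smooth into $\ell^1(\Z^d)$. Write $\partial_v$ for the derivative in $c$ along $v$. By Cauchy--Schwarz and Parseval,
\[
\norm{\partial_vu_c}_1\le2\norm{h_c}\,\norm{\partial_vh_c}\le\frac{4\pi}s\sqrt{v^\top Jv}.
\]
The frequencies of $u_c=h_c^2$ have norm at most $2/s<\frac12$, so none of them wraps around $\Cube$. It follows that $\hat u_c(\theta)=e^{2\pi i\ip\theta c}\,\hat u_0(\theta)$ on $\Cube$ for every real vector $c$. Therefore $F(c):=u_c*u_0^{*(K-1)}$ satisfies
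\[
F(c_1+\dots+c_K)=u_{c_1}*\dots*u_{c_K}.
\]
For $j\le K$, differentiate this identity once in each of $c_1,\dots,c_j$. Since $\norm\cdot_1$ is submultiplicative under convolution, for every $c$,
\begin{equation}\label{eq:deriv}
\norm{\partial_{v_1}\cdots\partial_{v_j}F(c)}_1\le\prod_{l=1}^j\frac{4\pi}s\sqrt{v_l^\top Jv_l}.
\end{equation}

\emph{Step 3: Taylor expansion.} For $r\in\Z^d$, $F(r)$ is the translate of $u_0^{*K}$ by $r$. Thus $\xi*u_0^{*K}=\sum_r\xi(r)F(r)$. Expand $F(r)$ at $0$ through order $K-1$.

The constant term contributes nothing, since $\sum_r\xi(r)=0$. The entries of $J$ have absolute value at most $1$, so by~\eqref{eq:deriv} every partial derivative of order $j$ has norm at most $(4\pi/s)^j$. By regularity, the terms of orders $1,\dots,K-1$ contribute at most $(4\pi)^K\nu$ in total.

By~\eqref{eq:deriv}, the remainder at $r$ has norm at most $(4\pi)^KR(r)$, where $R(r)=(r^\top Jr/s^2)^{K/2}$. Written as a sum over index tuples, $R$ is a form of degree $K$ in $r/s$ with coefficients in $[-1,1]$. Regularity therefore gives $\E_{\bar P_k}R\le\E_{\bar G}R+\nu$. Let $J$ have eigenvalues $\mu_l$ and orthonormal eigenvectors $w_l$. By Jensen's inequality and Lemma~\ref{lem:gauss}(i),
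\[
\E_{\bar G}R\le\E_GR\le(\operatorname{tr}J)^{K/2-1}\sum_l\mu_l\,\E_G\ip{w_l}{r/s}^K\le C_K\tau^{K/2}.
\]
Altogether,
\begin{equation}\label{eq:smooth}
\norm{\xi*u_0^{*K}}_1\le C_K(\tau^{K/2}+\nu).
\end{equation}

\emph{Step 4: removing the approximation.} Expand
\[
\xi*f^{*2K}=\sum_{j=0}^{2K}\binom{2K}j\,\xi*u_0^{*j}*(f-u_0)^{*(2K-j)} .
\]
For $j\ge K$, apply~\eqref{eq:smooth}; every other factor has norm at most $2$. For $j<K$, the convolution has norm at most $2(2\sqrt\tau)^{2K-j}\le C_K\tau^{K/2}$ by~\eqref{eq:approx}. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Replacing All Draws}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Put $m=\lfloor T/(4K)\rfloor$. Since $T$ is polynomially bounded, $d\ln(2mB+1)=O(N)$. Since $\beta^2T=d^{2\eta}N$, it follows that $\tau=O(d^{-2\eta})$.

Let $k$ be regular, and suppose that $P_k$ is not a $\beta$-pancake. We have
\[
\bar P_k^{*T}-\bar G^{*T}=\sum_{i=0}^{T-1}\xi*\bar P_k^{*i}*\bar G^{*(T-1-i)} .
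\]
In each term, one of the two exponents is at least $\lfloor T/2\rfloor\ge2Km$. By Lemmas~\ref{lem:gap} and~\ref{lem:swap}, each term has norm $O(d^{-\eta K}+\nu)$. Undoing the truncation costs at most $T(\nu+e^{-d/2})$ in total variation, and irregular keys have probability at most $\nu$. Hence
\[
\Res_T-\Pr_k[P_k\text{ is a $\beta$-pancake}]\le O(Td^{-\eta K})+\negl(d).
\]
The left-hand side does not depend on $K$. As $K$ can be any large even constant, the left-hand side is eventually below every inverse polynomial.
\end{proof}

\section{Further Details on the Detector}\label{app:detect}

We use the following consequence of lattice duality. The rows of an integer matrix $A$ generate $\Z^d$ if and only if $A\theta\in\Z^n$ implies $\theta\in\Z^d$ for all $\theta\in\R^d$. Put $\theta_0=1/(8B)$.

\begin{Lem}\label{lem:net}
For honest draws, except with negligible probability, Step 1 of Algorithm~\ref{alg:detect} passes and
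\begin{equation}\label{eq:far}
\dist(A\theta,\Z^n)\ge1\qquad\text{for all }\theta\in\Cube\text{ with }\norm\theta\ge\theta_0 .
\end{equation}
\end{Lem}

\begin{proof}
Step 1 fails with probability at most $2ne^{-d/2}$. When it passes, $A$ has operator norm at most $2B\sqrt n$.

Fix $\theta$ in the stated region and put $t=\min\{1,s\norm\theta\}\ge1/(24\sqrt d)$. Let $Z=\dz{\ip{\theta}{r-r'}}$ for independent $r,r'\sim G$. By~\eqref{eq:cos} and Lemma~\ref{lem:gauss}, $\E Z^2\ge t^2/40$ and $\E Z^4\le64t^4$. The Paley--Zygmund inequality gives $\Pr[Z^2\ge t^2/80]\ge c_0$ for an absolute constant $c_0>0$. By the Chernoff bound, at least $c_0n/2$ rows have this property, except with probability $e^{-c_0n/8}$. In that case, for $C$ large enough,
\[
\dist(A\theta,\Z^n)^2\ge\frac{c_0n}{160\cdot24^2\,d}\ge4 .
\]
The region has a net of mesh $1/(2B\sqrt n)$ consisting of at most $(1+2B\sqrt{nd})^d\le e^{3N}$ of its points. If $C\ge32/c_0$, the displayed bound holds on the whole net except with probability $e^{-N}$. The bound on the operator norm then gives~\eqref{eq:far}.
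\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
\emph{Honest noise.} Assume the event of Lemma~\ref{lem:net}. The rows of $A$ have norm at most $2B$, so
\begin{equation}\label{eq:near}
\norm\theta<\theta_0\quad\Longrightarrow\quad\norm{A\theta}_\infty<\tfrac14 .
\end{equation}
Applying~\eqref{eq:far} on the sphere of radius $\theta_0$ shows that $\norm{A\theta}\ge8B\norm\theta$ for all $\theta\in\R^d$. This is the first condition of Step 2. For the second, suppose that $A\theta\in\Z^n$, and subtract an integer vector so that $\theta\in\Cube$. Then~\eqref{eq:far} gives $\norm\theta<\theta_0$, and~\eqref{eq:near} gives $A\theta=0$. Hence $\theta=0$, and Step 2 passes.

Now suppose that the projection of some $z\in\Z^n$ has length less than $\frac34$. Then $\norm{z-A\theta}<\frac34$ for some $\theta\in\R^d$. Write $\theta=x+\theta'$ with $x\in\Z^d$ and $\theta'\in\Cube$. By~\eqref{eq:far}, $\norm{\theta'}<\theta_0$. By~\eqref{eq:near}, every entry of the integer vector $z-Ax$ then has absolute value less than $1$. So $z=Ax$, and its projection is zero. Thus $\lambda_1(\Lambda)\ge\frac34>\gamma\ell$, and the detector accepts.

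\emph{Pancake noise.} Let $\theta$ be as in Definition~\ref{def:pancake}. Then $\E\,\dist(A\theta,\Z^n)^2\le n\beta^2$. With probability at least $\frac34$, some $z\in\Z^n$ satisfies
\[
\norm{A\theta-z}\le2\beta\sqrt n\le\ell\le\tfrac12 .
\]
Assume this, and assume that Steps 1 and 2 pass, since otherwise the detector rejects. If $z$ were in the column span of $A$, Step 2 would force $z=Ax$ with $x\in\Z^d$. As $\theta\in\Cube$, we would get
\[
\norm{A\theta-z}\ge8B\norm{\theta-x}\ge8B\norm\theta\ge\frac{8B}{20s}>\frac12,
\]
a contradiction. The projection of $z$ is therefore a nonzero vector of $\Lambda$ of length at most $\ell$, and the detector rejects.
\end{proof}

\section{Further Details on Few Clients}\label{app:few}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
\emph{The library.} Let $L=2^{\lceil\sqrt{(d/T)\ln d}\,\rceil}$. Then $L$ is superpolynomial and $T\ln L=o(d)$. The key is a table of $L$ independent draws from $G$, and $P_k$ returns a uniformly chosen entry. Polynomially many calls repeat an index with only negligible probability, so the library is undetectable.

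If one-way functions secure against polynomial-size circuits exist, compute the entry at index $i$ by running a sampler for $G$~\cite{CKS} on coins given by a pseudorandom function at $i$. This standard substitution makes the library efficient and preserves undetectability.

\emph{The random table is not a pancake.} Take a net of $\Cube$ with mesh $1/(dB)$ and size $e^{O(N)}$. By Hoeffding's inequality, $|\hat P_k-\hat G|\le1/d$ on the net, except with probability $e^{O(N)-\Omega(L/d^2)}$. By Markov's inequality, at most a $1/d$ fraction of the table has norm above $B$, except with probability $de^{-d/2}$. Vectors of norm at most $B$ contribute a $2\pi B$-Lipschitz function to each Fourier transform. Hence $\sup_\Cube|\hat P_k-\hat G|=O(1/d)$. By~\eqref{eq:cos} and~\eqref{eq:Ggap}, every $\theta\in\Cube$ with $\norm\theta\ge1/(20s)$ satisfies
\[
\E\dz{\ip{\theta}{r-r'}}^2\ge\frac{0.09-o(1)}{2\pi^2}>\frac1{400}.
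\]

\emph{The attack.} Fix a key of either library and let $Y=X+W$. Write $Y_{-j}$ for the coordinates other than $j$. The coordinates of $W$ are independent of each other and of $X$, so
\[
\sum_{j=1}^dI(X_j;Y_j\mid Y_{-j})=\sum_{j=1}^d\bigl(\Ent(Y_j\mid Y_{-j})-\Ent(W_j)\bigr)\le\Ent(Y)-\Ent(W)\le\Ent(X)\le T\ln L=o(d).
\]
After averaging over $k$, the $j$-th summand is $o(1)$ for all but $o(d)$ indices $j$. For such an index, the attacker computes $Y_{-j}$ and samples $X_j'$ from the conditional law of $X_j$ given $(k,Y_{-j})$. By Pinsker's inequality, $(X_j',Y_j)$ is within total variation distance $o(1)$ of $(X_j,Y_j)$. The output $y_j-X_j'$ is therefore within $o(1)$ in law of $y_j-X_j=q(D)_j+W_j$.
\end{proof}

\end{document}
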